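# A Short Convergence Proof for the Low-Bit Communication Adaptor

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Low-bit Communication Adaptor (LoCo) transmits quantized gradients and corrects them with a quantized, periodically reset error buffer. Xie, Lin, Toh and Zhou state that SGD and Adam-family optimizers keep their $O(\epsilon^{-4})$ nonconvex complexity under LoCo. We derive both statements from one estimate: an exponential moving average of the total gradient error is small. The Adam proof then becomes a short deterministic calculation on the true iterates. It needs no bound on the variation of the pre-conditioner, and it lowers the required buffer scale from $\Omega(\epsilon^{-4})$ to $\Omega(\epsilon^{-1})$. We also show that one reading of the original statements is false: with the gradient quantizer and the reset period both fixed, the printed algorithm can stall.

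## 1 Introduction

Distributed training spends much of its time exchanging gradients. Rounding them to a few bits saves bandwidth but introduces bias. Error feedback [2] counters this bias by adding past rounding errors to later messages. LoCo [1] is a variant in which the errors are averaged, stored in low precision, and reset every $T_c$ iterations.

The main theorem of [1] is its Theorem 2 on Adam-family optimizers, with Theorem 1 as the counterpart for SGD. The proof uses six lemmas and compares the actual run with an auxiliary run driven by uncompressed gradients. The gap between the two runs is a double sum weighted by changing pre-conditioners. It is controlled by summation by parts and a slow-variation assumption, and then carried through a Lyapunov argument.

**Contribution.** We remove the auxiliary run from the Adam analysis. Let $w_k$ be the moving average of the gradient errors, formed with the optimizer's own momentum weight. Sampling noise averages out and compression errors telescope, so $w_k$ is small. Subtracting $w_k$ from the momentum cancels both kinds of error exactly, before the pre-conditioner is applied. One descent inequality then finishes the proof. The same estimate of $w_k$ also handles SGD.

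We read the hypotheses of [1] as its proofs use them; Section 4 spells these readings out. The statements in [1] also leave open which quantizer parameters stay fixed as $\epsilon\to0$, and the choice matters.

- With the buffer's bit-length and averaging weight fixed, we prove both theorems for the algorithm as printed.
- With the gradient quantizer and $T_c$ fixed instead, we prove both theorems for the lossless reset that the lemmas of [1] implicitly analyze.
- In this second regime the theorems are false for the printed reset. We give a counterexample and show that, without clipping, $T_c=\Omega(\epsilon^{-1})$ is necessary and sufficient.

## 2 Preliminary and Related Work

### 2.1 Error-feedback Compression

The standard analysis of error feedback follows a virtual iterate that absorbs the buffer [3], [4]. Extensions to adaptive methods [5]–[7] and to moving-average estimators [8] also use auxiliary sequences. The proof in [1] belongs to this line, and it is the only earlier analysis of LoCo that we know. For a different recursion, Moayedikia [9] obtains an additive error floor from a leaking buffer, a phenomenon related to our reset term.

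### 2.2 Moving Averages of Gradient Errors

The closest argument to ours is that of Guo et al. [10] for uncompressed Adam-family methods. Our descent inequality is essentially their Lemma 5, and our potential is a shifted version of the one underlying their proof and that of [1]. The splitting of momentum error into noise and drift appears in [11].

Wang, Chong and Kulkarni [12] characterize the convergence of stochastic approximation, path by path, through a weighted average of the noise. Our SGD proof is an exponentially weighted analogue of the restarted virtual iterates of Koloskova et al. [13]. Averaging away a telescoping quantization error is the principle of sigma-delta conversion [14]. The window bound in Lemma 1 has the form of Cruz's traffic constraint [15].

Our contribution is to combine these ideas into a direct proof for LoCo that accounts for its resets. No result from these papers is assumed.

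## 3 Low-Bit Communication Adaptor

### 3.1 Gradient and Error Estimation

The gradient quantizer $Q$ rounds each coordinate to a nearest point of $s^{-1}\mathbb Z\cap J$, where $J\ni0$ is an interval with endpoints on the grid. Let $R$ be the largest number with $[-R,R]\subseteq J$. Then

$$|x-Q(x)|\le\max\{q,\ |x|-R\},\qquad q:=\frac1{2s}.\tag{1}$$

The buffer quantizer $Q_e$ is defined in the same way by $s_e,J_e,R_e$, and we put $\delta:=1/(2s_e)$. For $p$ bits, the appendix of [1] takes $R=2^p/s$, while its main text gives $R=(2^{p-1}-1)/s$. Either convention works below. In both, a $p_e$-bit buffer has $R_e\le2^{p_e}/s_e$.

Each of $N$ nodes holds an accumulator $e_k$ and a stored copy $\hat e_k$, both initially zero. (In [1] these are $\tilde e_k$ and the decompressed $e_k$.) Given its stochastic gradient $g_k^n$ at $\theta_k$ and a weight $\beta\in(0,1]$, node $n$ computes

$$h_k=g_k^n+\hat e_k,\qquad e_k^+=(1-\beta)e_k+\beta\big(h_k-Q(h_k)\big).\tag{2}$$

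At an ordinary step it sends $u_k^n=Q(h_k)$, and sets $e_{k+1}=e_k^+$ and $\hat e_{k+1}=Q_e(e_{k+1})$. The optimizer receives $\tilde g_k=\frac1N\sum_nu_k^n$. We write $g_k=\frac1N\sum_ng_k^n$.

### 3.2 Error Reset

When $T_c$ divides $k$, the node sets $\hat e_{k+1}=0$. Different parts of [1] correspond to different versions of this step, so we treat all three.

| Rule | $e_{k+1}$ | Message $u_k^n$ | Origin in [1] |
|---|---|---|---|
| Soft | $e_k^+$ | $Q(h_k)$ | Algorithm 1 as printed |
| Hard | $0$ | $Q(h_k)$ | Proof of Lemma 6 |
| Flush | $0$ | $Q(h_k)+e_k^+/\beta$ | Lemmas 1 and 6 together |

Lemma 1 of [1] asserts a telescoping identity at every step, while the proof of its Lemma 6 takes $e_{k+1}=0$ at resets. Substituting the latter into the former gives the flush message. This rule loses nothing at a reset, at the cost of one unquantized message per period.

## 4 Convergence Guarantee

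We minimize a possibly nonconvex function $f:\mathbb R^d\to\mathbb R$, with $\Delta:=f(\theta_0)-\inf f<\infty$.

**Assumption 1 (Smoothness).** The gradient $\nabla f$ is $L$-Lipschitz.

**Assumption 2 (Boundedness).** Given the past, each $g_k^n$ has mean $\nabla f(\theta_k)$. Moreover, $\mathbb E\|g_k^n-\nabla f(\theta_k)\|^2\le\sigma^2$, and $\|g_k^n\|_\infty\le c_\infty$ almost surely.

In [1] the last bound is displayed in expectation, but the proof of Lemma 6 applies it to each realization. We adopt the form used there. Let $\bar\sigma^2$ bound $\mathbb E\|g_k-\nabla f(\theta_k)\|^2$. We may always take $\bar\sigma^2=\sigma^2$, and $\bar\sigma^2=\sigma^2/N$ for conditionally independent nodes.

**Assumption 3 (Bit-length).** For some $\alpha\in[0,1)$, the numbers

$$a:=\alpha c_\infty,\qquad \mu:=(q-a)_+,\qquad U:=T_ca+\mu/\beta$$

satisfy $c_\infty+\delta\le R+a$ and $\beta U\le R_e$.

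The two inequalities in Assumption 3 of [1] are $c_\infty+\delta\le R+a$ and $T_c\beta a\le R_e$. The accompanying text also requires the precision loss to be at most $\alpha c_\infty$, and the base case of its Lemma 6 uses this as $q\le a$. Then $\mu=0$, and our assumption is exactly theirs. Ours additionally allows $a<q$, including the clipping-free case $\alpha=0$.

Our bounds use the constants

$$(A,\rho):=\begin{cases}(3U/\beta,\ \delta+U/T_c)&\text{soft reset},\\ (3U,\ \delta+U/T_c)&\text{hard reset},\\ (2U,\ \delta)&\text{flush reset},\end{cases}$$

through the single quantity

$$V(b):=2b\bar\sigma^2+2d\,(Ab+\rho)^2,\qquad 0<b\le1.\tag{3}$$

### 4.1 LoCo-integrated SGD

The update is $\theta_{k+1}=\theta_k-\eta\tilde g_k$.

**Theorem 1.** Under Assumptions 1–3, for any reset rule, $0<\eta\le1/L$ and $T\ge1$,

$$\frac1T\sum_{k=0}^{T}\mathbb E\|\nabla f(\theta_k)\|^2\le\frac{4\Delta}{\eta T}+10\,V(L\eta).\tag{4}$$

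The proof is in Appendix A.2.

### 4.2 LoCo-integrated Adam-family Optimizers

For $\beta_1\in(0,1)$ and $k\ge0$, the update is

$$\theta_{k+1}=\theta_k-\eta P_km_k,\qquad m_{k+1}=(1-\beta_1)m_k+\beta_1\tilde g_{k+1},$$

where $P_k=\operatorname{diag}v(\tilde g_0,\dots,\tilde g_k)$ is the pre-conditioner. We allow any $m_0$ with $D:=\mathbb E\|m_0-\nabla f(\theta_0)\|^2<\infty$, including the choice $m_0=0$ of [1].

**Assumption 4 (Pre-conditioner).** Every diagonal entry of $P_k$ lies in $[c_l,c_u]$, where $c_l>0$.

This is the element-wise bound in Assumption 4 of [1]. We do not need the other half of that assumption, which restricts $P_k-P_{k-1}$. Put $\kappa:=c_u/c_l$.

**Theorem 2.** Under Assumptions 1–4, let

$$0<\eta\le\min\left\{\frac{c_l}{2Lc_u^2},\ \frac{\beta_1c_l^{1/2}}{3(1-\beta_1)Lc_u^{3/2}}\right\}.\tag{5}$$

Then, for any reset rule and $T\ge1$,

$$\frac1T\sum_{k=0}^{T-1}\mathbb E\Big[\|\nabla f(\theta_k)\|^2+\tfrac14\|m_k\|^2\Big]\le\frac{2\Delta}{c_l\eta T}+\frac{4\kappa\,(D+V(\beta_1))}{\beta_1T}+2\kappa V(\beta_1).\tag{6}$$

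The proof is in Appendix A.3. Condition (5) admits every step size allowed by the proof in [1].

### 4.3 Complexity and Comparison

**Corollary 1.** Let $0<\epsilon\le1$, and suppose the assumptions of the respective theorem hold. There are a constant $C$ and choices $\eta=\Theta(\epsilon^2)$ and $\beta_1=\Theta(\epsilon^2)$ such that the left sides of (4) and (6) are at most $\epsilon^2$ whenever

$$s_e\ge C\epsilon^{-1}\qquad\text{and}\qquad T\ge C\epsilon^{-4},$$

in each of the following regimes:

- **(a)** any reset rule, with $p_e$ and $\beta$ fixed;
- **(b)** the flush rule, with $U$ bounded;
- **(c)** the soft or hard rule, with $\beta$ fixed, $U$ bounded and $T_c\ge C\epsilon^{-1}$.

The constants depend on the problem data and on the quantities held fixed or bounded.

Since $s_e=\Omega(\epsilon^{-4})$ is a special case, part (a) gives Theorems 1 and 2 of [1] for the printed algorithm. In that regime Assumption 3 forces $q\le U=O(1/s_e)$, so the gradient grid becomes finer as $\epsilon\to0$.

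Parts (b) and (c) allow a fixed gradient quantizer, with $p_e=\log_2(1/\epsilon)+O(1)$. Part (b) gives the theorems of [1] for the recursion its lemmas describe, with $T_c$ and $\alpha$ fixed. Part (c) applies, for example, when $\alpha=0$. Its condition on $T_c$ cannot be removed.

**Proposition 1.** Use the soft or hard rule, put $\gamma=1/(10sT_c)$, and suppose $\delta\le\gamma$. Let $f(\theta)=\gamma\sum_{i=1}^d\sin\theta^{(i)}$, with exact gradients and $\theta_0=m_0=0$. For both optimizers and every choice of $\eta$ and $\beta_1$,

$$\theta_k=0\qquad\text{and}\qquad\|\nabla f(\theta_k)\|^2=\frac{d}{100s^2T_c^2}\qquad\text{for all }k.$$

Both results are proved in Appendix A.4. Taking $R\ge1/s$ and $P_k=I$ in the example has three consequences.

1. With $c_\infty=1/s$, $\alpha=1/2$ and $p_e$ large enough, all hypotheses of [1] hold, including $q\le a$. Its conclusions therefore fail for the printed algorithm if $s$ and $T_c$ are fixed and $p_e$ grows with $s_e$.
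2. With $c_\infty=\gamma$ and $\alpha=0$, the two inequalities in Assumption 3 of [1] hold for every $p_e$. So the accompanying condition $q\le a$ cannot simply be omitted.
3. With $c_\infty=\gamma$, $\alpha=0$ and $R_e\ge q$, our Assumption 3 holds, and accuracy $\epsilon^2$ requires $T_c\ge\sqrt d/(10s\epsilon)$. The order of $T_c$ in part (c) is thus optimal.

The table compares the two proofs of the Adam-family theorem. For SGD, the final argument in [1] is already about as short as ours.

| | Proof in [1] | This proof |
|---|---|---|
| Auxiliary lemmas | Six | Three |
| Auxiliary parameter trajectory | Needed | None |
| Summation by parts against $P_k$ | Needed | None |
| Bound on $P_k-P_{k-1}$ | Assumed | Not needed |
| Lyapunov inequality | In expectation | Along every path |
| Buffer scale $s_e$ | $\Omega(\epsilon^{-4})$ | $\Omega(\epsilon^{-1})$ |

## 5 Conclusion

The convergence of SGD and Adam-family methods under LoCo is governed by one moving average of the gradient errors. Bounding it directly shortens the analysis and weakens the hypotheses. It also exposes the cost of a lossy reset: without clipping and for fixed $\beta$, the squared gradient norm has a worst-case floor of order $d/(sT_c)^2$.

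## Appendix A: Detailed Theoretical Analysis

### A.1 Auxiliary Lemmas

The following three lemmas are proved in Appendix B.

**Lemma 1 (Window sums).** Under Assumptions 2 and 3, almost surely, every set $I$ of $\ell$ consecutive iterations satisfies

$$\Big\|\sum_{k\in I}(\tilde g_k-g_k)\Big\|_\infty\le A+\rho\ell.$$

**Lemma 2 (Averaged error).** Under Assumptions 2 and 3, fix $b\in(0,1]$ and define

$$w_{-1}=0,\qquad w_k=(1-b)w_{k-1}+b\big(\tilde g_k-\nabla f(\theta_k)\big).\tag{7}$$

Then $\mathbb E\|w_k\|^2\le V(b)$ for all $k$.

**Lemma 3 (Descent; cf. [10]).** Under Assumption 1, let $P$ be diagonal with entries in $[c_l,c_u]$. For all $x,m\in\mathbb R^d$ and $\eta>0$,

$$f(x-\eta Pm)\le f(x)-\frac{\eta c_l}2\|\nabla f(x)\|^2-\frac\eta2(c_l-L\eta c_u^2)\|m\|^2+\frac{\eta c_u}2\|m-\nabla f(x)\|^2.$$

### A.2 Convergence Guarantee of LoCo-integrated SGD

*Proof of Theorem 1.* Take $b=L\eta$ in (7) and put $y_k=\theta_k+w_{k-1}/L$. Then $y_0=\theta_0$ and

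$$y_{k+1}=y_k-\eta\big(\nabla f(\theta_k)+w_{k-1}\big),\qquad\|\nabla f(\theta_k)-\nabla f(y_k)\|\le\|w_{k-1}\|.$$

The step direction is therefore within $2\|w_{k-1}\|$ of $\nabla f(y_k)$. Lemma 3 with $P=I$ and $\eta\le1/L$ gives

$$f(y_{k+1})\le f(y_k)-\frac\eta2\|\nabla f(y_k)\|^2+2\eta\|w_{k-1}\|^2.$$

Sum over $k=0,\dots,T$ and use $\|\nabla f(\theta_k)\|^2\le2\|\nabla f(y_k)\|^2+2\|w_{k-1}\|^2$ to obtain

$$\sum_{k=0}^T\|\nabla f(\theta_k)\|^2\le\frac{4\Delta}\eta+10\sum_{k=0}^{T-1}\|w_k\|^2.$$

Taking expectations and applying Lemma 2 proves (4). ∎

### A.3 Convergence Guarantee of LoCo-integrated Adam-family Optimizers

*Proof of Theorem 2.* Take $b=\beta_1$ in (7) and put $z_k=m_k-w_k-\nabla f(\theta_k)$. The term $b\tilde g_{k+1}$ cancels between $m_{k+1}$ and $w_{k+1}$, leaving

$$z_{k+1}=(1-b)\big(z_k+\nabla f(\theta_k)-\nabla f(\theta_{k+1})\big).$$

By convexity, $\|(1-b)x+y\|^2\le(1-b)\|x\|^2+\|y\|^2/b$. Since $\|\theta_{k+1}-\theta_k\|\le\eta c_u\|m_k\|$, smoothness and the second bound in (5) give

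$$\|z_{k+1}\|^2\le(1-b)\|z_k\|^2+\frac{(1-b)^2L^2\eta^2c_u^2}{b}\|m_k\|^2\le(1-b)\|z_k\|^2+\frac b{8\kappa}\|m_k\|^2.\tag{8}$$

Since $m_k-\nabla f(\theta_k)=z_k+w_k$, Lemma 3 and the first bound in (5) give

$$f(\theta_{k+1})\le f(\theta_k)-\frac{\eta c_l}2\|\nabla f(\theta_k)\|^2-\frac{\eta c_l}4\|m_k\|^2+\eta c_u\big(\|z_k\|^2+\|w_k\|^2\big).\tag{9}$$

Let $\Phi_k=f(\theta_k)+(\eta c_u/b)\|z_k\|^2$. Adding $\eta c_u/b$ times (8) to (9) yields

$$\Phi_{k+1}\le\Phi_k-\frac{\eta c_l}2\Big(\|\nabla f(\theta_k)\|^2+\frac14\|m_k\|^2\Big)+\eta c_u\|w_k\|^2.$$

Sum over $k<T$, take expectations, and divide by $\eta c_lT/2$. We have $\Phi_T\ge\inf f$, and Lemma 2 gives $\mathbb E\|w_k\|^2\le V(b)$ and $\mathbb E\|z_0\|^2\le2D+2V(b)$. This proves (6). ∎

### A.4 Complexity and the Reset Floor

*Proof of Corollary 1.* In each regime, $A\le K$ and $\rho\le K\epsilon/C$ for some $K$ independent of $\epsilon$ and of $C\ge1$. For (b) and (c) this follows from the definitions. For (a), use $U\le R_e/\beta\le2^{p_e}/(\beta s_e)$. With $b=c\epsilon^2$ and $0<c<1$, we get

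$$V(b)\le\big[2c\bar\sigma^2+2dK^2(c+1/C)^2\big]\epsilon^2.$$

For SGD take $\eta=b/L$. For the Adam family take $\beta_1=b$ and $\eta=bc_l/(3Lc_u^2)$, which satisfies (5). The terms containing $T$ in (4) and (6) are then $O(\epsilon^2/(cC))$. Choose $c$ small and then $C$ large. ∎

*Proof of Proposition 1.* We use the notation of Appendix B.1 and induct on $k$. Suppose all messages before step $k$ are zero. Then $\theta_j=0$ for $j\le k$, and every gradient coordinate so far equals $\gamma$. For $j<k$, (2) and $\delta\le\gamma$ give

$$|e_j^+|\le(1-\beta)|e_j|+\beta|\bar e_j|+2\beta\gamma.$$

Under either rule, if $|e|\le2T_c\gamma$ at the start of a period, then $|e|\le(1-\beta)2T_c\gamma+2i\beta\gamma\le2T_c\gamma$ after its $i$-th step, $1\le i\le T_c$. Hence $|e_k|\le2T_c\gamma$, and

$$|h_k|\le\gamma+\delta+2T_c\gamma\le4T_c\gamma<q.$$

So the message at step $k$ is zero as well. ∎

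## Appendix B: Proofs of Auxiliary Lemmas

### B.1 Proof of Lemma 1

It suffices to treat one coordinate of one node and then average over nodes. In this proof $g_k$ and $u_k$ denote that coordinate of the node's gradient and message. Rearranging (2) gives

$$u_k-g_k=\frac{e_k-e_{k+1}}\beta+(\hat e_k-e_k),\tag{10}$$

except that a hard reset adds the term $-e_k^+/\beta$ on the right.

The resets divide time into periods $\{0\},\{1,\dots,T_c\},\{T_c+1,\dots,2T_c\},\dots$. Let $\bar e_k=0$ at the first step of a period. At other steps, let $\bar e_k$ be the projection of $e_k$ onto $J_e$. In both cases $|\hat e_k-\bar e_k|\le\delta$ and $|\bar e_k|\le|e_k|$.

Assumption 3 gives $|h_k|\le R+a+|\bar e_k|$. By (1) and $q\le a+\mu$,

$$|h_k-Q(h_k)|\le a+\max\{\mu,|\bar e_k|\}.$$

Applying the convex function $\phi(x)=(|x|-\mu)_+$ to (2), we obtain

$$\phi(e_k^+)\le(1-\beta)\phi(e_k)+\beta\phi(\bar e_k)+\beta a.\tag{11}$$

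In particular, $\phi(e_k^+)\le\phi(e_k)+\beta a$.

*Flush and hard rules.* Every period starts from $e=0$ and has at most $T_c$ steps. Hence $|e_k|$ and $|e_k^+|$ are at most $\mu+T_c\beta a=\beta U\le R_e$, and so $\bar e_k=e_k$. The sum of (10) over $I$ thus has absolute value at most $2U+\delta\ell$. Under the hard rule, each of at most $\ell/T_c+1$ resets adds at most $U$. Both bounds follow.

*Soft rule.* Suppose $\phi(e)\le T_ca$ at the start of a period. By (11), $\phi(e)\le(1-\beta)T_ca+i\beta a\le T_ca$ after its $i$-th step, $1\le i\le T_c$. So $\phi(e_k)\le T_ca$ and $|e_k|\le U$ for all $k$.

Let $\chi_k$ be $1$ at the first step of a period and $0$ otherwise. Then

$$|e_k-\bar e_k|\le\phi(e_k)-\phi(\bar e_k)+\mu\chi_k\le\frac{\phi(e_k)-\phi(e_{k+1})}\beta+a+\mu\chi_k.$$

The first inequality is immediate if $\chi_k=1$ or $\bar e_k=e_k$. Otherwise $\bar e_k$ lies between $0$ and $e_k$ with $|\bar e_k|\ge R_e\ge\mu$, and equality holds. The second inequality is (11).

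Summing gives

$$\sum_{k\in I}|e_k-\bar e_k|\le\frac{T_ca}\beta+a\ell+\mu\Big(\frac\ell{T_c}+1\Big)\le\frac U\beta+\frac{U\ell}{T_c}.$$

The telescoping term in (10) contributes at most $2U/\beta$, and the terms $\hat e_k-\bar e_k$ contribute at most $\delta\ell$. The total is at most $A+\rho\ell$. ∎

### B.2 Proof of Lemma 2

Put $\xi_i=g_i-\nabla f(\theta_i)$ and $r_i=\tilde g_i-g_i$, both taken as zero for $i<0$. Then

$$w_k=\sum_{j\ge0}b(1-b)^j\xi_{k-j}+\sum_{j\ge0}b(1-b)^jr_{k-j}.$$

The $\xi_i$ are martingale differences, so the first sum has second moment at most $b^2\bar\sigma^2\sum_j(1-b)^{2j}\le b\bar\sigma^2$.

The second sum is a combination of window sums, because $b(1-b)^j=\sum_{\ell>j}b^2(1-b)^{\ell-1}$. Lemma 1 therefore bounds it:

$$\Big\|\sum_{\ell\ge1}b^2(1-b)^{\ell-1}\sum_{j=0}^{\ell-1}r_{k-j}\Big\|_\infty\le\sum_{\ell\ge1}b^2(1-b)^{\ell-1}(A+\rho\ell)=Ab+\rho.$$

The inequality $\|x+y\|^2\le2\|x\|^2+2d\|y\|_\infty^2$ gives the claim. ∎

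### B.3 Proof of Lemma 3

Write $G=\nabla f(x)$ and $\|y\|_P^2=\langle y,Py\rangle$. Smoothness gives

$$f(x-\eta Pm)\le f(x)-\eta\langle G,Pm\rangle+\frac{L\eta^2c_u^2}2\|m\|^2.$$

Substitute

$$2\langle G,Pm\rangle=\|G\|_P^2+\|m\|_P^2-\|m-G\|_P^2\ge c_l\|G\|^2+c_l\|m\|^2-c_u\|m-G\|^2$$

to obtain the claim. ∎
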